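\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\gen}{\Delta^{gen}}

\title{Nearly Sub-Gaussian Generalization\\ Through Riemannian Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that contracting optimizers generalize with higher confidence than uniform stability can explain. Kozachkov, Wensing and Slotine showed that contraction with rate $\lambda$ gives uniform stability $\epsilon=\mathcal O(1/\lambda n)$ on $n$ examples. For bounded losses, the optimal consequence of uniform stability is a generalization error of order $\epsilon\log(1/\delta)+\sqrt{\log(1/\delta)/n}$ with probability $1-\delta$. We show that under contraction the first term can be replaced by $\epsilon\sqrt{\log(1/\delta)\log(1/\epsilon)}$, and that $\epsilon\sqrt{\log(1/\delta)}$ is necessary. The bound does not depend on the dimension or the training time, and contraction is needed only for the training set actually drawn. We also prove exponential tail bounds for individual runs of mini-batch optimizers, and for optimizers that contract only near their own trajectory.
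\end{abstract}

\section{Introduction}
A model is usually trained once, on one training set, so a generalization guarantee should say how likely that one run is to overfit. The standard route to such a guarantee has two steps: show that the optimizer is uniformly stable, then apply a concentration inequality for uniformly stable algorithms. \citet{kws} carried out the first step for every optimizer that is \emph{contracting} in a Riemannian metric. The optimal form of the second step was found in 2026. In this work we show that passing through uniform stability loses a great deal. Consider stability $\epsilon=n^{-1/2}$, the usual scale in regularized convex learning. A uniformly stable algorithm can then overfit by a constant amount with probability $e^{-\mathcal O(\sqrt n)}$. Our main result, Theorem~\ref{thm:main}, implies that a contracting optimizer does so with probability at most $e^{-\Omega(n)}$. The reason is that a contracting system responds to the \emph{sum} of the disturbances caused by changing several examples. Uniform stability records only the sum of their norms.

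\subsection{Related Work}
Uniform stability was introduced by \citet{be}, and established for stochastic gradient methods by \citet{hrs}. The contraction approach of \citet{kws} covers non-convex losses and non-gradient dynamics. Later uses of contraction in this area include \citet{yc} and \citet{ps}.

Write $p$ for a quantity of order $\log(1/\delta)$. Tail bounds for $\epsilon$-stable algorithms consist of a sampling term $\sqrt{p/n}$ and a stability term. The latter was $\epsilon\sqrt{np}$ in \citet{be}, $\sqrt{\epsilon p}$ in \citet{fv18}, $\epsilon(p+\log n)\log n$ in \citet{fv19}, and $\epsilon p\log n$ in \citet{bkz}. \citet{nna} reached $\epsilon p$, and \citet{dew} and \citet{nnb} showed that this is optimal. Sampling terms that adapt to the second moment or the variance of the loss appear in \citet{kz} and \citet{nnb}. The best previous general bound that we know for contracting optimizers is the combination of \citet{kws} with \citet{nnb}. We now state both.

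\subsection{Algorithmic Stability Background}
Let $S=(z_1,\dots,z_n)$ be drawn i.i.d.\ from a distribution $\D$ on a standard Borel space $\Z$. We write $\E_z$ for expectation over a fresh $z\sim\D$, and we assume that all sets and functions below are measurable. An algorithm returns a model $\bt_S\in\mathbb R^m$, with loss $f_S(z)=\ell(\bt_S,z)\in[0,1]$. Its generalization error and its loss variance are
\[
\gen(S)=\E_z f_S(z)-\frac1n\sum_{i=1}^n f_S(z_i),\qquad V(S)=\operatorname{Var}_z f_S(z)\le\tfrac14 .
\]
Throughout, $\delta\in(0,1)$ and $v>0$ are fixed, and
\[
p=\log(4/\delta).
\]
Our bounds contain the condition $V(S)\le v$, which is automatic for $v=1/4$.

\begin{definition}[Uniform Stability]
A deterministic algorithm is uniformly $\epsilon$-stable if $\|f_S-f_{S'}\|_\infty\le\epsilon$ whenever $S$ and $S'$ differ in one example.
\end{definition}

The following result is quoted only for comparison.

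\begin{theorem}[\citealp{nna,nnb}]\label{thm:known}
There is a universal constant $C$ such that every uniformly $\epsilon$-stable algorithm satisfies $|\gen|\le C(\epsilon p+\sqrt{p/n})$ with probability at least $1-\delta$. Conversely, the largest $L_p$ norm of $\gen$ over such algorithms and over $\D$ is of order $\min\{1,\epsilon p+\sqrt{p/n}\}$, with matching tails at probability scale $e^{-p}$.
\end{theorem}

\subsection{Nonlinear Contraction Theory Background}
Consider a $C^1$ system $\dot{\bt}=\mathbf F(\bt)$, with Jacobian $\mathbf J$ and flow $\varphi_t$.

\begin{definition}[Contraction; \citealp{ls}]
The system is $(\chi,\lambda)$-contracting on a set of pairs $(\bt,t)$ if there is a symmetric $C^1$ metric $\mathbf M(\bt,t)$ which satisfies, on that set,
\[
\mathbf I\preceq\mathbf M\preceq\chi^2\mathbf I,\qquad \dot{\mathbf M}+\mathbf M\mathbf J+\mathbf J^T\mathbf M\preceq-2\lambda\mathbf M .
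\]
Here $\dot{\mathbf M}$ is the total derivative along the flow.
\end{definition}

Along a trajectory that stays in this set from time $u$ to time $t$, the $\mathbf M$-norm of a tangent vector decays at rate $\lambda$. Hence $\|D\varphi_{t-u}\|\le\chi e^{-\lambda(t-u)}$ at its starting point. Now let $\bt'$ solve the perturbed equation $\dot{\bt}'=\mathbf F(\bt')+\mathbf d(t)$ with $\bt'(0)=\bt(0)$. Differentiating $u\mapsto\varphi_{t-u}(\bt'(u))$ gives the classical Alekseev formula
\begin{equation}\label{eq:alekseev}
\varphi_{t-s}(\bt'(s))-\bt(t)=\int_0^s D\varphi_{t-u}(\bt'(u))\,\mathbf d(u)\,du,\qquad 0\le s\le t .
\end{equation}
If the trajectories in this formula stay in the contraction set, we obtain the robustness bound
\begin{equation}\label{eq:robust}
\|\bt'(T)-\bt(T)\|\le\chi\int_0^Te^{-\lambda(T-t)}\|\mathbf d(t)\|\,dt .
\end{equation}
Theorem~3 of \citet{kws} applies such a bound to the optimizer $\dot{\bt}=\frac1n\sum_i\g(\bt,z_i)$. It assumes contraction, $\|\g\|\le\xi$, and an $L$-Lipschitz loss. Up to an exponentially decaying transient, it gives uniform stability with constant
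\begin{equation}\label{eq:eps}
\epsilon_{stab}=\frac{2\chi L\xi}{\lambda n}.
\end{equation}

\subsection{Counting Tools}
We prove three auxiliary results that involve no dynamics. Here $(f_S)_{S\in\Z^n}$ is any family of functions $\Z\to[0,1]$, and $\G\subseteq\Z^n$ is any set of training sets.

\subsubsection{Generalization and Fixed Points}
The idea is to let a trained model choose a new training set, with a slight preference for examples on which its loss is small. If few training sets choose themselves, the algorithm generalizes. The choices are coupled by an exponential race, as in Gumbel-max sampling \citep{mtm} and the Poisson matching lemma \citep{la}.

Fix $\beta\in(0,1]$. Let $\Pi_1,\dots,\Pi_n$ be independent Poisson processes on $\Z\times(0,\infty)$ with intensity $\D(dz)\,d\tau$. A \emph{selection} $x$ consists of one point $x_i=(z_i,\tau_i)$ from each $\Pi_i$. It defines a training set $S=S(x)=(z_1,\dots,z_n)$. The \emph{margin} of any other point $(z,\tau)\in\Pi_i$ is
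\[
\log(\tau/\tau_i)+\beta\big(f_S(z)-f_S(z_i)\big),
\]
and this point is a \emph{challenger} if $\tau\le e^\beta\tau_i$. The selection is \emph{fixed} if all margins are positive.

Let $x,x'$ be fixed selections with training sets $S,S'$, and suppose $x_i\ne x_i'$. Let $u_i>0$ be the margin of $x_i'$ under $x$, and $u_i'>0$ the margin of $x_i$ under $x'$. From $u_i'>0$ we get $\tau_i'<e^\beta\tau_i$. The logarithms cancel in $u_i+u_i'$. Therefore
\begin{equation}\label{eq:rival}
x_i'\text{ is a challenger of }x,\qquad 0<u_i<\beta\big[(f_S-f_{S'})(z_i')-(f_S-f_{S'})(z_i)\big].
\end{equation}

Next take finite nonnegative scales $a_i(S,z)$ and weights $w_i(S,z)$. For $s>0$ put
\[
N_x(s)=\sum_{i=1}^n\ \sum_{\text{challengers }(z,\tau)\in\Pi_i}w_i(S,z)\,\mathbf 1\{\text{margin of }(z,\tau)\le s\,a_i(S,z)\}.
\]
Call $x$ \emph{guarded} if it is fixed, $S(x)\in\G$, and $N_x(s)<s$ for all $s>0$.

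\begin{theorem}[Few Fixed Points Imply Generalization]\label{thm:race}
Suppose that
\begin{equation}\label{eq:budget}
e^{2\beta}\sum_{i=1}^n\E_z[a_i(S,z)w_i(S,z)]\le\tfrac12\qquad\text{for all }S\in\G,
\end{equation}
and that almost surely there are at most $e^Q$ guarded selections, for a constant $Q$. Then
\[
\Prob\left(S\in\G,\ V(S)\le v,\ \gen(S)>\frac{p+Q}{n\beta}+\frac{v}{2(\beta^{-1}-1/3)}\right)\le\frac\delta2 .
\]
\end{theorem}

\begin{proof}
Let $q_i=e^{-\beta f_S(z_i)}/\E_ze^{-\beta f_S(z)}\le e^\beta$ and $\Lambda(S)=\prod_iq_i$. We first bound the mean of $\Lambda$ on $\G$.

The Mecke formula \citep[Chapter~4]{lp} states that a Poisson process $\Pi$ of intensity $\eta$ satisfies $\E\sum_{c\in\Pi}H(c,\Pi\setminus\{c\})=\int\E H(c,\Pi)\,\eta(dc)$ for $H\ge0$. Applying it to each $\Pi_i$ gives
\begin{equation}\label{eq:mecke}
\E\,\#\{\text{guarded selections}\}=\int_\G\D^n(dS)\int_{(0,\infty)^n}P(S,\boldsymbol\tau)\,d\boldsymbol\tau .
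\end{equation}
Here $P(S,\boldsymbol\tau)$ is the probability that the deterministic selection $x=((z_i,\tau_i))_i$ is guarded when the other points are $\Pi_1,\dots,\Pi_n$.

The region of nonpositive margin in $\Pi_i$ has measure $\tau_i/q_i$. So $x$ is fixed with probability $\prod_ie^{-\tau_i/q_i}$, independently of the points of positive margin. Describe those points by $(z,u)$, where $u$ is the margin. Since $d\tau=\tau\,du$, the challengers among them have intensity at most $e^\beta\tau_i\,\D(dz)\,du$. Add independent points until the intensity equals this on all of $\Z\times(0,\infty)$. Let $\widetilde N(s)$ be the corresponding weighted count, which dominates $N_x(s)$ when $x$ is fixed. The process $\widetilde N$ is nondecreasing, has stationary independent increments, and has mean $bs$, where
\[
b=e^\beta\sum_i\tau_i\,\E_z[a_i(S,z)w_i(S,z)].
\]

We claim that $\Prob(\widetilde N(s)\ge s\text{ for some }s>0)\le b$. This is a form of the ballot theorem \citep{tak}. To check it, fix $c<1$. On a grid $2^{-j}\mathbb N$, the ratios $\widetilde N(s)/s$ are averages of i.i.d.\ variables, so they form a nonnegative reverse martingale. By Doob's inequality, their supremum exceeds $c$ with probability at most $b/c$. The grids are nested, so the same bound holds for their union. If $\widetilde N(s)\ge s$, then $\widetilde N(s')/s'>c$ for every dyadic $s'\in[s,s/c)$. Letting $c\uparrow1$ proves the claim.

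Thus $P(S,\boldsymbol\tau)\ge(1-b)\prod_ie^{-\tau_i/q_i}$. Integrating and using \eqref{eq:budget},
\[
\int P(S,\boldsymbol\tau)\,d\boldsymbol\tau\ge\Lambda(S)\Big(1-e^\beta\sum_iq_i\,\E_z[a_iw_i]\Big)\ge\tfrac12\Lambda(S).
\]
By \eqref{eq:mecke}, $\E[\mathbf 1_\G\Lambda]\le2e^Q$. Markov's inequality then gives $\Prob(S\in\G,\ \log\Lambda>p+Q)\le2e^{-p}=\delta/2$.

Finally, if $V(S)\le v$, Bernstein's bound on the moment generating function gives
\[
\log\Lambda=n\beta\gen-n\log\E_ze^{\beta(\E_zf_S-f_S(z))}\ge n\beta\gen-\frac{nv\beta^2}{2(1-\beta/3)} .
\]
Rearranging proves the theorem.
\end{proof}

When $\beta$ is small enough, there is at most one guarded selection. This gives a tail bound in terms of an \emph{average} sensitivity, which may depend on the data.

\begin{theorem}[Average Sensitivity Suffices]\label{thm:avg}
Let $L_S(z)$ and $w_i(S,z)$ be finite and nonnegative. Suppose that for all $S\in\G$, $S'\in\Z^n$ and $z\in\Z$,
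\begin{equation}\label{eq:sens}
|f_S(z)-f_{S'}(z)|\le L_S(z)\sum_{i:\,z_i'\ne z_i}w_i(S,z_i'),
\end{equation}
and that for all $S\in\G$,
\begin{equation}\label{eq:mean}
\frac1n\sum_{i=1}^n\E_z\left[\frac{L_S(z_i)+L_S(z)}2\,w_i(S,z)\right]\le\epsilon .
\end{equation}
Then with probability at least $1-\delta$, if $S\in\G$ and $V(S)\le v$, we have
\begin{equation}\label{eq:exp}
|\gen(S)|\le\sqrt{\frac{2vp}n}+\frac{2p}n+4\epsilon p .
\end{equation}
\end{theorem}

\begin{proof}
Take $\beta^{-1}=2+4n\epsilon+\sqrt{nv/(2p)}$ and $a_i(S,z)=\beta(L_S(z_i)+L_S(z))$. Since $\beta^{-1}e^{-2\beta}\ge\beta^{-1}-2\ge4n\epsilon$, condition \eqref{eq:budget} holds.

Suppose that $x\ne x'$ are both guarded. Let $I=\{i:x_i\ne x_i'\}$ and $W=\sum_{i\in I}w_i(S,z_i')$. By \eqref{eq:rival} and \eqref{eq:sens}, each $x_i'$ with $i\in I$ is a challenger of $x$ with $0<u_i<W a_i(S,z_i')$. Hence $W>0$ and $N_x(W)\ge W$, which contradicts the guard.

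Theorem~\ref{thm:race} therefore applies with $Q=0$. Its threshold is at most the right side of \eqref{eq:exp}. For the other tail, apply the same argument to $1-f_S$.
\end{proof}

\subsubsection{A Nonlinear Packing Bound}
For larger $\beta$ there may be many guarded selections, and we will have to count them. The next result resembles the Sudakov bound for a linear image of the cube. The difference is that the linear map may change arbitrarily with the base point. The proof pays entropy to obtain a small covariance, an idea familiar from measure decompositions \citep{eldan}.

\begin{theorem}[Packing]\label{thm:pack}
Let $Y\subseteq\{0,1\}^k$ be nonempty. Suppose that to each $y$ in the convex hull of $Y$ we assign a bounded function $F_y$, and vectors $\psi_{y,1},\dots,\psi_{y,k}$ of norm at most $\epsilon$ in a Hilbert space, such that
\begin{equation}\label{eq:packhyp}
\|F_{y'}-F_y\|_\infty\le\Big\|\sum_{c=1}^k(y_c'-y_c)\psi_{y,c}\Big\|\qquad\text{for all }y'\in Y .
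\end{equation}
If $\|F_y-F_{y'}\|_\infty>\rho>0$ for all distinct $y,y'\in Y$, then $\log|Y|\le4(k\epsilon/\rho)^2$.
\end{theorem}

\begin{proof}
We may assume $|Y|\ge2$. Then \eqref{eq:packhyp} gives $k\epsilon>\rho$. Put $\kappa=4k\epsilon^2/\rho^2$. Among probability measures on $Y$, let $\nu$ maximize
\[
\Phi(\nu)=H(\nu)+\kappa\,\big\|\E_\nu y-\tfrac12\mathbf 1\big\|_2^2,
\]
where $H$ is the Shannon entropy. Let $\bar y$ and $\Sigma$ be the mean and covariance of $\nu$. Comparing with the uniform measure gives
\begin{equation}\label{eq:entropy}
\log|Y|\le\Phi(\nu)\le H(\nu)+\kappa k/4=H(\nu)+(k\epsilon/\rho)^2 .
\end{equation}

Let $e$ be a unit eigenvector of $\Sigma$ with eigenvalue $\sigma>0$. For small $|\alpha|$, the formula $\nu_\alpha(y)=(1+\alpha\langle e,y-\bar y\rangle)\nu(y)$ defines a probability measure with mean $\bar y+\alpha\sigma e$. The second derivative of $\Phi(\nu_\alpha)$ at $\alpha=0$ is $-\sigma+2\kappa\sigma^2$. It cannot be positive, so $\Sigma\preceq\mathbf I/(2\kappa)$.

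Let $\Psi$ be the Gram matrix of $\psi_{\bar y,1},\dots,\psi_{\bar y,k}$. By \eqref{eq:packhyp} at the base point $\bar y$,
\[
\E_\nu\|F_y-F_{\bar y}\|_\infty^2\le\operatorname{tr}(\Sigma\Psi)\le\frac{k\epsilon^2}{2\kappa}=\frac{\rho^2}8 .
\]
So the set of $y\in Y$ with $\|F_y-F_{\bar y}\|_\infty\le\rho/2$ has mass at least $1/2$. By separation, this set is a single point. Hence $H(\nu)\le\log2+\frac12\log|Y|$. Together with \eqref{eq:entropy}, this gives $\log|Y|\le2\log2+2(k\epsilon/\rho)^2\le4(k\epsilon/\rho)^2$.
\end{proof}

\section{Main Results}

\subsection{Contracting Optimizers Have Nearly Sub-Gaussian Error}\label{sec:main}
We begin with full-batch training in continuous time. For a finitely supported probability measure $\pi$ on $\Z$, consider
\begin{equation}\label{eq:flow}
\dot{\bt}_\pi=\int\g(\bt_\pi,z)\,\pi(dz),\qquad\bt_\pi(0)=\bt_0,
\end{equation}
where $\g$ is $C^1$ in $\bt$. The optimizer runs \eqref{eq:flow} with the empirical measure $\pi_S$ for a fixed time $T>0$, and returns $\bt_S(T)$. Other measures are used only in the proof. The initial point may be random, provided it is independent of $S$, in which case we condition on it.

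Let $\Omega\ni\bt_0$ be a set, possibly $\mathbb R^m$, such that solutions of \eqref{eq:flow} started in $\Omega$ exist for all forward time and remain in $\Omega$. We assume that on $\Omega$ each $\ell(\cdot,z)$ is $L$-Lipschitz with values in $[0,1]$, and that
\begin{equation}\label{eq:xi}
\|\g(\bt,z)-\g(\bt,z')\|\le2\xi .
\end{equation}
This is weaker than $\|\g\|\le\xi$, since a regularizer cancels in the difference. As in \citet{kws}, $\g$ need not be a gradient of $\ell$. We take $L,\xi,\lambda>0$.

\begin{theorem}[Contraction Implies Nearly Sub-Gaussian Generalization]\label{thm:main}
Let $\G$ be a set of training sets for each of which the optimizer is $(\chi,\lambda)$-contracting on $\Omega\times[0,T]$, in a metric that may depend on the training set. Let $\epsilon=\epsilon_{stab}$ be as in \eqref{eq:eps}, and put
\[
K=\max\Big\{1,\Big\lceil\log_2\frac1{\epsilon\sqrt p}\Big\rceil\Big\}.
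\]
Then with probability at least $1-\delta$, if $S\in\G$ and $V(S)\le v$, we have
\begin{equation}\label{eq:main}
|\gen(S)|\le\sqrt{\frac{2vp}n}+\frac{10p}n+\epsilon\,\min\big\{4p,\ 44\sqrt{Kp}\big\}.
\end{equation}
\end{theorem}

\begin{proof}
The minimum is deterministic, so we may prove its two branches separately.

\emph{Step 1: comparison with a weighted training set.} Write $f_\pi=\ell(\bt_\pi(T),\cdot)$. We claim that for every $\pi$ there is a map $\phi_\pi$ from $\Z$ to a Hilbert space such that
\begin{equation}\label{eq:drift}
\|\phi_\pi(z)-\phi_\pi(z')\|\le\epsilon,\qquad
\|f_S-f_\pi\|_\infty\le n\,\Big\|\int\phi_\pi\,d(\pi_S-\pi)\Big\|
\end{equation}
for all $z,z'\in\Z$ and all $S\in\G$.

Let $h=\int_0^Te^{-\lambda(T-t)}dt\le1/\lambda$, and let $\omega$ be the probability measure $h^{-1}e^{-\lambda(T-t)}dt$ on $[0,T]$. In the space $L^2(\omega;\mathbb R^m)$, define
\[
\phi_\pi(z)=\frac{\chi Lh}n\,\g(\bt_\pi(\cdot),z).
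\]
The first inequality in \eqref{eq:drift} follows from \eqref{eq:xi}. For the second, regard $\bt_\pi$ as a trajectory of the dynamics for $S$, with disturbance $\mathbf d(t)=\int\g(\bt_\pi(t),z)\,(\pi-\pi_S)(dz)$. By \eqref{eq:robust} and Cauchy--Schwarz,
\[
\|f_S-f_\pi\|_\infty\le\chi Lh\int\|\mathbf d\|\,d\omega\le\chi Lh\,\|\mathbf d\|_{L^2(\omega)} .
\]
This proves the claim. Note that the dynamics for $\pi$ need not contract.

\emph{Step 2: the first branch.} Taking $\pi=\pi_{S'}$ in \eqref{eq:drift} gives \eqref{eq:sens} with $L_S=1$ and $w_i=\epsilon$. Theorem~\ref{thm:avg} then gives the branch $4\epsilon p$.

\emph{Step 3: counting guarded selections.} Let $\beta\le1/10$, and take $a_i=2\beta$ and $w_i=1/(5\beta n)$. Condition \eqref{eq:budget} holds because $\frac25e^{1/5}<\frac12$. Let $X$ be the set of guarded selections, which we may assume nonempty. Give it the pseudometric $\|f_{S(x)}-f_{S(x')}\|_\infty$, and let $B(x,r)\subseteq X$ denote a closed ball.

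Fix $x\in X$ and $r>0$. List the challengers of $x$ with margin at most $2\beta r$. Their number $k$ satisfies $k<5\beta nr$, since $N_x(r)<r$. By \eqref{eq:rival}, every $x'\in B(x,r)$ is obtained from $x$ by substituting some points of this list. Recording which ones identifies $B(x,r)$ with a subset of $\{0,1\}^k$. In particular,
\begin{equation}\label{eq:small}
|B(x,r)|\le2^{5\beta nr}\le e^{4\beta nr}.
\end{equation}

Suppose that the $c$-th challenger in the list belongs to $\Pi_{i(c)}$ and carries the example $\zeta_c$. For $y$ in the convex hull of $B(x,r)$, put
\[
\pi_y=\pi_{S(x)}+\frac1n\sum_{c=1}^ky_c\,(\delta_{\zeta_c}-\delta_{z_{i(c)}}),\qquad
F_y=f_{\pi_y},\qquad
\psi_{y,c}=\phi_{\pi_y}(\zeta_c)-\phi_{\pi_y}(z_{i(c)}),
\]
where $\delta_z$ is a point mass. If $y$ encodes $x'\in B(x,r)$, then $\pi_y=\pi_{S(x')}$ and $S(x')\in\G$. A general $\pi_y$ is a convex combination of these measures, so it is a probability measure. Thus \eqref{eq:drift} gives \eqref{eq:packhyp}.

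By Theorem~\ref{thm:pack}, a maximal subset of $B(x,r)$ with pairwise distances greater than $r/2$ has at most
\[
\exp\big(16k^2\epsilon^2/r^2\big)\le\exp\big(400(\beta n\epsilon)^2\big)
\]
points. By maximality, the balls of radius $r/2$ around these points cover $B(x,r)$. This bound does not depend on $r$. The whole of $X$ is a ball of radius $1$. Halving the radius $K$ times and then using \eqref{eq:small}, we obtain
\[
\log|X|\le Q:=400K(\beta n\epsilon)^2+4\beta n\,2^{-K}.
\]

\emph{Step 4: the second branch.} Choose $\beta^{-1}=10+\sqrt{nv/(2p)}+20n\epsilon\sqrt{K/p}$. The three parts of the threshold in Theorem~\ref{thm:race} satisfy
\begin{gather*}
\frac p{n\beta}=\frac{10p}n+\sqrt{\frac{vp}{2n}}+20\epsilon\sqrt{Kp},\\
\frac Q{n\beta}\le20\epsilon\sqrt{Kp}+4\cdot2^{-K},\qquad
\frac v{2(\beta^{-1}-1/3)}\le\sqrt{\frac{vp}{2n}} .
\end{gather*}
Since $2^{-K}\le\epsilon\sqrt p\le\epsilon\sqrt{Kp}$, their sum is at most $\sqrt{2vp/n}+10p/n+44\epsilon\sqrt{Kp}$. The family $1-f_\pi$ also satisfies \eqref{eq:drift}, which gives the other tail.
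\end{proof}

\begin{remark}[Recovering Uniform Stability]
Suppose that the optimizer contracts for every training set. For neighboring training sets, \eqref{eq:drift} is then Theorem~3 of \citet{kws}. Their transient is absent because we start both runs at the same point. The extra content of \eqref{eq:drift} is that one map $\phi_\pi$ serves for all $S$, with the sum inside the norm. By Theorem~\ref{thm:known}, the second branch of \eqref{eq:main} is false for general uniformly stable algorithms.
\end{remark}

\begin{remark}[Contraction Can Be Checked After Training]
Nothing is assumed about the probability of $\G$. One may fix $\chi$ and $\lambda$, observe $S$, and then search for a metric. The probability that the search succeeds and \eqref{eq:main} fails, with $v=1/4$, is at most $\delta$.
\end{remark}

\begin{remark}[Choosing Among Many Optimizers]
Suppose that we pick one of $N$ prespecified contracting optimizers, using the training data in any way. A union bound replaces $p$ by $p+\log N$. For $\epsilon=n^{-1/2}$ and fixed $\delta$, the right side of \eqref{eq:main} tends to zero whenever $\log N=o(n)$. Theorem~\ref{thm:known} requires $\log N=o(\sqrt n)$.
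\end{remark}

\subsection{Single Runs of Stochastic, Contracting Optimizers Generalize}
Now consider the mini-batch iteration
\[
\bt_{t+1}=\mathbf F_t(\bt_t)=\frac1b\sum_{i\in B_t}\g(\bt_t,z_i),\qquad t=0,\dots,T-1 .
\]
The batches $B_t\subseteq\{1,\dots,n\}$ have size $b$. They may follow any schedule independent of $S$, including random reshuffling. We assume that these maps send $\Omega$ into itself, and we keep \eqref{eq:xi} and the assumptions on $\ell$.

Let $d_t$ be the geodesic distance of a metric $\mathbf I\preceq\mathbf M_t\preceq\chi^2\mathbf I$ on $\mathbb R^m$. Let $\mu_t$ be a Lipschitz constant of $\mathbf F_t$ on $\Omega$, from $d_t$ to $d_{t+1}$. The metrics and the $\mu_t$ may depend on $S$ and on the batches, and some $\mu_t$ may exceed one. Define the gain of the run by
\[
\Gamma=\sum_{t=0}^{T-1}\ \prod_{s=t+1}^{T-1}\mu_s .
\]

\begin{theorem}[Generalization of a Single Run]\label{thm:sgd}
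Fix $\epsilon>0$. With probability at least $1-\delta$ over the training set and the batches, if $2\chi L\xi\Gamma/n\le\epsilon$ and $V\le v$, then the last iterate satisfies \eqref{eq:exp}. In particular, when all $\mu_t\le\mu<1$, one may take $\epsilon=2\chi L\xi/((1-\mu)n)$ for every $b$ and $T$.
\end{theorem}

\begin{proof}
Condition on the batches, and let $\G$ be the set of $S$ with $2\chi L\xi\Gamma/n\le\epsilon$. Let $S'$ differ from $S\in\G$ on the index set $I$, and let $\bt_t'$ be its iterates. Each $d_t$ lies between the Euclidean distance and $\chi$ times that distance. By the triangle inequality and \eqref{eq:xi},
\[
d_{t+1}(\bt_{t+1},\bt'_{t+1})\le\mu_t\,d_t(\bt_t,\bt_t')+\frac{2\chi\xi}b\,|B_t\cap I| .
\]
Iterating gives \eqref{eq:sens} with $L_S=L$ and
\[
w_i(S,z)=\frac{2\chi\xi}b\sum_{t:\,i\in B_t}\ \prod_{s=t+1}^{T-1}\mu_s .
\]
Each batch has $b$ members, so $\sum_iw_i=2\chi\xi\Gamma$. Thus \eqref{eq:mean} holds, and Theorem~\ref{thm:avg} applies.
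\end{proof}

\begin{remark}[Why the Average Matters]
Theorem~4 of \citet{kws} obtains the same $\epsilon$ for the loss averaged over the batches, assuming contraction in expectation. Theorem~\ref{thm:sgd} assumes contraction of the realized steps and controls the realized model. For a single run the $w_i$ are very unequal. The bound of \citet{nnb} is stated in terms of their root mean square, which the last batch alone makes at least $2\chi\xi/\sqrt{bn}$. Their arithmetic mean is of order $1/n$.
\end{remark}

\section{Examples}

\subsection{Regularized Learning on Convex Losses}
Steps 2--4 of the proof of Theorem~\ref{thm:main} use only \eqref{eq:drift}. We check that property for the classical example of a stable algorithm, with no smoothness assumption. Let $\ell(\cdot,z)$ be convex and $L$-Lipschitz on $\mathbb R^m$, with values in $[0,1]$ on a closed convex set $\Omega$. Let $\bt_\pi$ minimize $\int\ell(\bt,z)\,\pi(dz)+\frac\gamma2\|\bt\|^2$ over $\Omega$.

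By optimality, we can choose subgradients $\mathbf s_\pi(z)\in\partial\ell(\bt_\pi,z)$, arbitrarily off the support of $\pi$, such that
\[
\Big\langle\int\mathbf s_\pi\,d\pi+\gamma\bt_\pi,\ \bt-\bt_\pi\Big\rangle\ge0\qquad\text{for all }\bt\in\Omega .
\]
The vector $\int\mathbf s_\pi\,d\pi_S+\gamma\bt_\pi$ is a subgradient at $\bt_\pi$ of the objective for $S$. That objective is $\gamma$-strongly convex and is minimized at $\bt_S$. Hence
\[
\gamma\|\bt_\pi-\bt_S\|^2\le\Big\langle\int\mathbf s_\pi\,d\pi_S+\gamma\bt_\pi,\ \bt_\pi-\bt_S\Big\rangle
\le\Big\langle\int\mathbf s_\pi\,d(\pi_S-\pi),\ \bt_\pi-\bt_S\Big\rangle .
\]
So \eqref{eq:drift} holds for every $S$, with $\phi_\pi=L\mathbf s_\pi/(\gamma n)$ and $\epsilon=2L^2/(\gamma n)$. For $L=1$, $\gamma=n^{-1/2}$ and $p\le n$, we obtain with probability at least $1-\delta$
\[
|\gen|=\mathcal O\left(\sqrt{\frac{p\,\min\{p,\log(en/p)\}}n}\right).
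\]
Theorem~\ref{thm:known} gives $\mathcal O(p/\sqrt n)$. At $p=\sqrt n$ that bound is of constant order, while ours is $\mathcal O(n^{-1/4}\sqrt{\log n})$.

\subsection{A Linear Flow That Nearly Attains the Bound}
The factor $\sqrt p$ multiplying $\epsilon$ cannot be removed, even for a linear optimizer in the identity metric. Our example selects one of exponentially many features that are rarely biased on the sample. Rare features were used in this way for uniform stability by \citet{dew}.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\epsilon>0$, $T\ge\log2$, and let $k$ be an integer with $1\le k\le n/8$. There is a learning problem as in Section~\ref{sec:main}, which is $(1,1)$-contracting for every training set and has $\epsilon_{stab}=\epsilon$, such that
\[
\Prob\Big(\gen\ge\tfrac1{16}\min\{1,\epsilon\sqrt k\}\Big)\ge10^{-k}.
\]
\end{theorem}

\begin{proof}
Let $U$ be binomial with parameters $(n,1/2)$. Put $j_0=\lceil5n/8\rceil$, so that $j_0+k\le7n/8$. Let $q=\Prob(U>j_0)\in(0,1/2]$ and $A=\lceil1/q\rceil$. Take $\D$ uniform on $\Z=\{0,1\}^A$. The sums $U_a=\sum_iz_i(a)$, for $a\le A$, are independent copies of $U$. Consider the disjoint events
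\[
E_a=\{U_a\ge j_0+k,\ \text{and }U_{a'}\le j_0\text{ for all }a'\ne a\}.
\]
The ratio $\Prob(U=j+1)/\Prob(U=j)=(n-j)/(j+1)$ is at most $3/5$ for $j\ge j_0$. It is at least $1/7$ for $j+1\le7n/8$. So $q\le\frac52\Prob(U=j_0+1)$. Using $(1-q)^{A-1}\ge(1-q)^{1/q}\ge1/4$, we get
\[
\Prob\Big(\bigcup_aE_a\Big)=A\,\Prob(U\ge j_0+k)(1-q)^{A-1}\ge\frac{\Prob(U=j_0+k)}{4q}\ge\frac{7^{-(k-1)}}{10}\ge10^{-k}.
\]

On $\Omega=\mathbb R^\Z$, take $\g(\bt,z)=\mathbf e_z-\bt$ and $\bt_0=0$. Then $\chi=\lambda=1$ and $2\xi=\sqrt2$. Set $L=n\epsilon/\sqrt2$, so that $\epsilon_{stab}=\epsilon$. The output is $\bt_S(T)=(1-e^{-T})\mathbf c_S/n$, where $\mathbf c_S$ counts the occurrences of each $z$ in $S$.

Let $S\in E_a$ and $S'\in E_{a'}$ with $a\ne a'$. The integer vector $\mathbf c_S-\mathbf c_{S'}$ sums to zero, and its positive entries sum to at least $k$. Its squared norm is therefore at least $2k$, and
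\[
L\|\bt_S(T)-\bt_{S'}(T)\|\ge\tfrac12\epsilon\sqrt k\ge\alpha:=\tfrac12\min\{1,\epsilon\sqrt k\}.
\]
Let $\Theta_a=\{\bt_S(T):S\in E_a\}$ and define
\[
\ell(\bt,z)=\max_{a\le A}\ (1-z(a))\,\big(\alpha-L\operatorname{dist}(\bt,\Theta_a)\big)_+ .
\]
This loss is $L$-Lipschitz and takes values in $[0,1]$. On $E_a$ all terms but the $a$-th vanish, so $f_S(z)=\alpha(1-z(a))$. Hence $\gen=\alpha(U_a/n-1/2)\ge\alpha/8$.
\end{proof}

A term of order $\sqrt{p/n}$ is necessary even for a constant model. So for $\delta<1/10$ and $p\le n$, the worst-case error of contracting optimizers at confidence $1-\delta$ is
\[
\min\big\{1,\ (\epsilon+n^{-1/2})\sqrt p\,\big\},
\]
up to universal constants and a factor of at most $\sqrt{\min\{p,K\}}$ on $\epsilon$. The two bounds match up to constants when $p$ is bounded, when $\epsilon\sqrt p$ is bounded below, and when $\epsilon\le(n\log n)^{-1/2}$.

\section{Weaker Notions of Contraction}

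\subsection{Contraction Near the Observed Trajectory}
An optimizer with several stable equilibria cannot contract everywhere. We show that \eqref{eq:exp} needs contraction only around the observed run, and that the worst-case constants $L$ and $\xi$ can be replaced by averages. We keep \eqref{eq:flow}, the set $\Omega$, and $0\le\ell\le1$. We drop \eqref{eq:xi} and the global Lipschitz assumption.

Say that $S$ is \emph{certified} if its dynamics are $(\chi,\lambda)$-contracting on a tube
\[
\mathcal T=\{(\bt,t)\in\Omega\times[0,T]:\|\bt-\bt_S(t)\|\le r\},
\]
and each $\ell(\cdot,z)$ is Lipschitz on the section of $\mathcal T$ at time $T$. The metric and the positive numbers $r,\chi,\lambda$ may all depend on $S$. Let $L_S(z)$ be the larger of this Lipschitz constant and $1/r$. Define
\[
\xi_S(z,z')=\frac12\sup_{\mathcal T}\|\g(\bt,z)-\g(\bt,z')\|,\qquad
\epsilon_S=\frac\chi{\lambda n^2}\sum_{i=1}^n\E_z\big[(L_S(z_i)+L_S(z))\,\xi_S(z_i,z)\big].
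\]
Under the assumptions of Theorem~\ref{thm:main}, taking $r=1/L$ gives $\epsilon_S\le\epsilon_{stab}$ on $\G$.

\begin{theorem}[Local Contraction Implies Generalization]\label{thm:local}
Fix $\epsilon>0$. With probability at least $1-\delta$, if $S$ is certified, $\epsilon_S\le\epsilon$ and $V(S)\le v$, then \eqref{eq:exp} holds.
\end{theorem}

\begin{proof}
Let $\G$ be the set of certified $S$ with $\epsilon_S\le\epsilon$. Put $w_i(S,z)=2\chi\xi_S(z_i,z)/(\lambda n)$, so that \eqref{eq:mean} holds. By Theorem~\ref{thm:avg}, it remains to check \eqref{eq:sens}. Given $S'$, let $W=\sum_iw_i(S,z_i')$. If $W\ge r$, then $L_S(z)W\ge1$ and there is nothing to prove.

Suppose $W<r$. With $\varphi$ the flow for $S$, define
\[
e(s)=\max_{s\le t\le T}\|\varphi_{t-s}(\bt_{S'}(s))-\bt_S(t)\| .
\]
This function is continuous, and $e(0)=0$. Assume that $e\le r$ on $[0,s]$. Then $\bt_{S'}$ lies in the tube up to time $s$, so its disturbance relative to the dynamics for $S$ has norm at most $\lambda W/\chi$ on $[0,s]$. All trajectories in \eqref{eq:alekseev} also lie in the tube. That formula gives $e(s)\le W<r$. Hence $e$ never reaches $r$, and $\|\bt_{S'}(T)-\bt_S(T)\|=e(T)\le W$. This proves \eqref{eq:sens}.
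\end{proof}

\subsection{Semi-Contraction}
The rate $\lambda$ enters the proof of Theorem~\ref{thm:main} only through $h=\int_0^Te^{-\lambda(T-t)}dt$. For $\lambda=0$, the theorem therefore holds with $\epsilon=2\chi L\xi T/n$. For example, gradient flow on $C^2$ convex $L$-Lipschitz losses is $(1,0)$-contracting. If the loss is clipped to $[0,1]$ for evaluation, then \eqref{eq:main} holds with $\epsilon=2L^2T/n$. This is the continuous-time form of the stability constant of \citet{hrs}.

\section{Concluding Remarks}

\subsection{Comparison to Related Work}
Relative to \citet{kws}, we add the assumption of a bounded loss, as Theorem~\ref{thm:known} does, and we ask that the weighted flows \eqref{eq:flow} exist and stay in $\Omega$. For uniformly stable algorithms, the order of \eqref{eq:exp} is due to \citet{nna,nnb}. What Theorem~\ref{thm:avg} adds is a different proof, the leading constant of Bernstein's inequality, and averaged, data-dependent sensitivities. The improvement in order is the second branch of \eqref{eq:main}. It matters when $\lambda$ is small, so that $\epsilon\gg1/n$, and when $p$ is large compared with $K$. We have not optimized its constant.

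Certificates computed from the observed sample are also studied by \citet{ew}. Their main bound concerns the expected generalization error, while Theorem~\ref{thm:local} concerns the model that was trained.

\subsection{Future Directions}
Two questions remain open. We do not know whether the factor $\sqrt K$ can be removed from \eqref{eq:main}. It comes from paying for each of the $K$ scales in Step~3 separately. We also do not know whether a single mini-batch run has a nearly sub-Gaussian tail at the scale $1/((1-\mu)n)$. With small batches, different examples disturb the optimizer at different times, and the robustness bound allows no cancellation between them.

\begin{thebibliography}{99}\small
\bibitem[Bousquet and Elisseeff(2002)]{be} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2:499--526, 2002.
\bibitem[Bousquet et al.(2020)]{bkz} O.~Bousquet, Y.~Klochkov and N.~Zhivotovskiy. Sharper bounds for uniformly stable algorithms. \emph{COLT}, 2020.
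\bibitem[Dewasurendra(2026)]{dew} P.~Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.
\bibitem[Eldan(2020)]{eldan} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 176, 2020.
\bibitem[Elmecker-Plakolm and Wicker(2026)]{ew} L.~Elmecker-Plakolm and M.~Wicker. Certification-enhanced generalization bounds. arXiv:2610.06238, 2026.
\bibitem[Feldman and Vondr\'ak(2018)]{fv18} V.~Feldman and J.~Vondr\'ak. Generalization bounds for uniformly stable algorithms. \emph{NeurIPS}, 2018.
\bibitem[Feldman and Vondr\'ak(2019)]{fv19} V.~Feldman and J.~Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. \emph{COLT}, 2019.
\bibitem[Hardt et al.(2016)]{hrs} M.~Hardt, B.~Recht and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
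\bibitem[Klochkov and Zhivotovskiy(2021)]{kz} Y.~Klochkov and N.~Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. \emph{NeurIPS}, 2021.
\bibitem[Kozachkov et al.(2022)]{kws} L.~Kozachkov, P.~M. Wensing and J.-J. Slotine. Generalization in supervised learning through Riemannian contraction. arXiv:2201.06656, 2022.
\bibitem[Last and Penrose(2017)]{lp} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem[Li and Anantharam(2021)]{la} C.~T. Li and V.~Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. \emph{IEEE Trans. Inform. Theory}, 67, 2021.
\bibitem[Lohmiller and Slotine(1998)]{ls} W.~Lohmiller and J.-J. Slotine. On contraction analysis for non-linear systems. \emph{Automatica}, 34:683--696, 1998.
\bibitem[Maddison et al.(2014)]{mtm} C.~J. Maddison, D.~Tarlow and T.~Minka. A* sampling. \emph{NeurIPS}, 2014.
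\bibitem[Nguyen-Cung and Nguyen(2026a)]{nna} T.~Nguyen-Cung and B.~T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
\bibitem[Nguyen-Cung and Nguyen(2026b)]{nnb} T.~Nguyen-Cung and B.~T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.
\bibitem[Pehle and Slotine(2026)]{ps} C.~Pehle and J.-J. Slotine. Riemannian optimization in modular systems. arXiv:2603.03610, 2026.
\bibitem[Tak\'acs(1967)]{tak} L.~Tak\'acs. \emph{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley, 1967.
\bibitem[Yang and Chaudhari(2025)]{yc} R.~Yang and P.~Chaudhari. The dynamics of generalization in deep learning. arXiv:2504.16450, 2025.
\end{thebibliography}

\end{document}
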